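# A Short Convergence Proof for Congestion-Based Pricing of Bandwidth and Buffer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Jin, Venkitachalam, and Jordan for gradient projection pricing of bandwidth and buffer when delay constraints are not binding. The assumptions are theirs: utility is bounded, increasing, and strictly concave, with a negative definite Hessian and infinite marginal utility at zero. From any positive initial prices, and for every sufficiently small constant step size (depending on those prices), the prices converge geometrically and the allocations converge to the optimum. Two comparisons of user surplus keep the prices in a box, and in that box each update contracts the excess demand. No duality theory or descent lemma is used. The argument also closes a gap in the original proof at prices near zero, and the same calculation gives local superlinear convergence of Newton's method.**

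***Index Terms*—Congestion-based pricing, convergence, excess demand, gradient projection, resource allocation.**

## I. Introduction

THE subject of this paper is a network that sells reservations of bandwidth and buffer. Users buy the bundle that maximizes utility minus cost, and each link moves its prices in proportion to the *excess demand*, meaning demand minus supply. Jin, Venkitachalam, and Jordan [1] studied this process for real-time traffic. Their main convergence result [1, Th. 5] concerns the case in which delay constraints are not binding. It says that, with a suitable constant step size, the limit of the prices is stationary and yields the allocation of greatest total utility.

Their proof treats the update as gradient projection on a Lagrangian dual function. It relies on strong duality, differentiability of the dual function, bounds on its level sets, a Lipschitz estimate, the descent lemma, and the Kuhn–Tucker conditions. The delicate point is that demand explodes as a price approaches zero, and the Lipschitz estimate in [1] fails there.

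We follow the excess demand instead, and make three observations. First, while excess demand is bounded, no price can be very low, since a user would then buy one more unit. Second, a very high price cannot rise, since users would sooner buy nothing than pay for the whole supply. Third, between these limits a small price step multiplies the excess demand by a matrix of norm less than one. Beyond these, the proof needs only elementary compactness, calculus (including the implicit function theorem), and a geometric series. The existence of equilibrium prices is a conclusion of the argument and is not needed as an input.

Section II discusses earlier work, and Section III sets out the model. Section IV proves convergence for gradient projection from any positive prices, and for Newton's method from prices near equilibrium. Section V examines prices near zero, and shows that the step size must in general depend on the initial prices.

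## II. Related Work

Adjusting multipliers in proportion to constraint violation goes back to Uzawa [2]. The textbook proof [3, Sec. 9.4] takes a saddle point and shows that the distance to its multiplier does not increase. That proof is short, but it requires a strongly concave objective. Low and Lapsley [4] analyzed the same iteration for flow control by a descent argument, with rates confined to bounded intervals and curvatures bounded away from zero. Neither result applies to the users of [1], who optimize over the whole nonnegative orthant. No increasing utility is strongly concave there.

The use of the norm of a vector field as a Lyapunov function is classical, and is known as Krasovskii's method [5, Sec. 3.5]. Feijer and Paganini [6] applied it to continuous-time network optimization. The closest discrete-time argument is that of Li, Qian, Tian, Rakhlin, and Jadbabaie [7, Lemma 4.1]. They use the fact that gradient descent on a convex function does not increase the gradient norm, so that the iterates remain where the function is smooth. They assume that a bound on the gradient controls both the local Lipschitz constant and the distance to the boundary of the domain, and that a minimizer exists.

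Nan, Gao, and Kroer [8, Lemma 1] showed that small additive price updates keep prices between a positive floor and a ceiling in linear Fisher markets. They deduced convergence to a neighborhood of equilibrium by subgradient analysis of a dual function.

Thus the monotone norm and the confinement of prices are both known ideas. What we add is the observation that, in the model of [1], the floor and the ceiling follow from one surplus comparison each, after which a single induction proves the theorem. We know of no earlier complete proof under the assumptions of [1]. None of the results cited above is used in our proofs.

## III. The Pricing Framework

### A. Network and User Models

The network has $n$ links, and hence $2n$ resources: the bandwidth and the buffer of each link. Class $j$ reserves $BW_{jl}$ and $BF_{jl}$ on each link $l$ of its route. We collect all these reservations in a vector $x\in\mathbb{R}^d$. Vector inequalities are coordinatewise, $e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the Euclidean norm or the associated matrix norm.

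Let $c>0$ be the vector of supplies. Let $A$ be the $2n\times d$ matrix with $A_{ri}=1$ if reservation $i$ draws on resource $r$, and $A_{ri}=0$ otherwise. Every column of $A$ contains exactly one 1. As is implicit in [1], every link is used by some class. (The price of an unused resource would simply fall to zero without affecting the others.) The rows of $A$ are therefore nonzero with disjoint supports, so $A$ has full row rank.

Class $j$ has $N_j$ sources, loss $L_j=\sum_l g_j(BW_{jl},BF_{jl},N_j)$ summed over its route, and utility $U_j(L_j,N_j)$. We use only the following properties of the total utility $U(x)=\sum_j U_j(L_j,N_j)$.

- **(H1)** On $\{x\ge0\}$, $U$ is continuous, bounded above, strictly concave, and strictly increasing in each coordinate.
- **(H2)** On $\{x>0\}$, $U$ is twice continuously differentiable with negative definite Hessian.
- **(H3)** Wherever $x_i=0$, the right derivative of $U$ with respect to $x_i$ is $+\infty$.

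All three hold in the model of [1, Sec. III-A]. There each $g_j$ is a continuous, decreasing, strictly convex loss probability, each $U_j$ is decreasing and strictly concave in loss, and both are smooth for positive reservations. Composing them gives the continuity, monotonicity, concavity, and smoothness of $U$. Since losses are nonnegative, $U\le\sum_jU_j(0,N_j)$. Negative definiteness and (H3) are assumed explicitly in [1].

### B. Optimal Allocation and Demand

When delay constraints are not binding, the allocation problem of [1] is

$$\textbf{Problem U:}\qquad \max\ U(x)\quad\text{s.t.}\quad Ax\le c,\quad x\ge0 .$$

At a price vector $\mu>0$, each class maximizes its own utility minus cost. The classes control disjoint coordinates of $x$, so together they maximize the total surplus. Their demand and the resulting excess demand are

$$x(\mu)=\arg\max_{x\ge0}\,\bigl[U(x)-\mu^\top Ax\bigr],\qquad z(\mu)=Ax(\mu)-c. \tag{1}$$

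Prices must be positive, because the maximum is not attained when a resource is free. We first record the standard sensitivity formula, which also appears as [1, eq. (10)].

*Lemma 1:* For $\mu>0$, the demand $x(\mu)$ exists, is unique and positive, and is continuously differentiable in $\mu$. The Jacobian of $z$ is $-H(\mu)$, where

$$H(\mu)=A\bigl[-\nabla^2U(x(\mu))\bigr]^{-1}A^\top$$

is continuous, symmetric, and positive definite.

*Proof:* By (H1) and $A^\top\mu>0$, the surplus is continuous, strictly concave, and tends to $-\infty$ as $\|x\|\to\infty$. It therefore has a unique maximizer, which is positive by (H3). Hence $x(\mu)$ is the unique positive solution of

$$\nabla U(x)=A^\top\mu. \tag{2}$$

By (H2) and the implicit function theorem, $x(\mu)$ is continuously differentiable with Jacobian $[\nabla^2U(x(\mu))]^{-1}A^\top$. This gives the formula for $H$, which is positive definite because $A$ has full row rank. ■

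Integrating along the segment between positive price vectors $\mu$ and $\mu'$ gives

$$z(\mu')=z(\mu)-\bar H\,(\mu'-\mu),\qquad \bar H=\int_0^1H\bigl(\mu+t(\mu'-\mu)\bigr)\,dt. \tag{3}$$

## IV. Convergence of the Price Updates

### A. Gradient Projection Method

The network algorithm of [1, eq. (9)], with a constant step size $s>0$, is as follows.

**Gradient Update**:

$$\mu^{k+1}=\bigl[\mu^k+s\,z(\mu^k)\bigr]^+, \tag{4}$$

where $[\cdot]^+$ replaces negative coordinates by zero. The next lemma supplies a floor and a ceiling for the prices. Put $B=\sup U-U(0)$.

*Lemma 2:* For every $\rho\ge0$ there is an $a>0$ such that, for all $\mu>0$ and every resource $r$:

1) if $\|z(\mu)\|\le\rho$, then $\mu_r\ge2a$;
2) if $z_r(\mu)>0$, then $\mu_r\le B/c_r$.

*Proof:* By (H1), the finitely many functions $U(x+e_i)-U(x)$ are continuous and positive. They therefore have a common lower bound $2a>0$ on the cube $[0,\rho+\max_rc_r]^d$. Now let $x=x(\mu)$.

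1) If $\|z(\mu)\|\le\rho$, then $x$ lies in this cube. Choose a reservation $i$ that draws on $r$. The surplus at $x$ is at least the surplus at $x+e_i$, so

$$\mu_r\ \ge\ U(x+e_i)-U(x)\ \ge\ 2a .$$

2) The surplus at $x$ is at least the surplus at $0$. So if $(Ax)_r>c_r$, then

$$\mu_rc_r\ \le\ \mu^\top Ax\ \le\ U(x)-U(0)\ \le\ B .\qquad ■$$

The following theorem contains [1, Th. 5].

*Theorem 1:* Assume (H1)–(H3). Let $\mu^0>0$ and $\rho=\|z(\mu^0)\|$. There is a $\lambda>0$ such that the following holds for all sufficiently small $s>0$. The iterates of (4) are positive and converge to a stationary price vector $\mu^*>0$, with

$$\|z(\mu^k)\|\le\rho\,(1-s\lambda)^k,\qquad \|\mu^k-\mu^*\|\le\frac{\rho}{\lambda}\,(1-s\lambda)^k. \tag{5}$$

The allocations $x(\mu^k)$ converge to $x^*=x(\mu^*)$, which is the unique solution of Problem U.

*Proof:* Take $a$ from Lemma 2, and define the box

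$$Q=\bigl\{\mu:\ a\le\mu_r\le\max(\mu_r^0,\ B/c_r+a)\ \text{ for all } r\bigr\}.$$

It contains $\mu^0$, by part 1) of Lemma 2. Since $Q$ is compact and consists of positive vectors, Lemma 1 shows that the eigenvalues of $H$ on $Q$ lie in some interval $[\lambda,\Lambda]$ with $\lambda>0$. Let $s>0$ satisfy

$$s\rho\le a,\qquad s\Lambda\le1 .$$

Suppose that $\mu\in Q$ and $\|z(\mu)\|\le\rho$, and let $\mu'=\mu+sz(\mu)$. Each price moves by at most $s\rho\le a$. By Lemma 2, every price starts at or above $2a$, and a price that rises starts at or below $B/c_r$. Hence $\mu'\in Q$, and the projection in (4) has no effect.

Because $Q$ is convex, the symmetric matrix $\bar H$ in (3) has its eigenvalues in $[\lambda,\Lambda]$. Those of $I-s\bar H$ then lie in $[0,1-s\lambda]$, so

$$\|z(\mu')\|=\|(I-s\bar H)\,z(\mu)\|\le(1-s\lambda)\,\|z(\mu)\| .$$

By induction, every $\mu^k$ lies in $Q$ and the first bound in (5) holds.

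The steps therefore satisfy $\|\mu^{k+1}-\mu^k\|\le s\rho(1-s\lambda)^k$. Summing this geometric series shows that $\mu^k$ converges to some $\mu^*\in Q$, and gives the second bound in (5). By continuity, $x(\mu^k)\to x^*$ and $z(\mu^*)=0$. Thus $\mu^*$ is stationary and $Ax^*=c$.

Finally, $x^*$ is the unique maximizer of surplus at $\mu^*$. Any other feasible allocation $y$ therefore satisfies

$$U(y)-U(x^*)<(\mu^*)^\top A(y-x^*)=(\mu^*)^\top(Ay-c)\le0 .\qquad ■$$

The limit $\mu^*$ depends on neither $\mu^0$ nor $s$, since it is determined by $A^\top\mu^*=\nabla U(x^*)$.

### B. Newton's Method

The second network algorithm [1, eq. (11)] is as follows.

**Newton Update**:

$$\mu^{k+1}=\bigl[\mu^k+H(\mu^k)^{-1}z(\mu^k)\bigr]^+. \tag{6}$$

Its local convergence is stated in [1, Th. 6], with a reference to [9] for the proof. We include the usual argument, since it follows at once from (3). The statement in [1] refers to the dual function

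$$q(\mu)=\sup_{x\ge0}\bigl[U(x)+\mu^\top(c-Ax)\bigr].$$

*Theorem 2:* Assume (H1)–(H3). The vector $\mu^*$ of Theorem 1 is the only local minimizer of $q$ on $\{\mu\ge0\}$. There is a $\delta>0$ such that, if $\|\mu^0-\mu^*\|<\delta$, the iterates of (6) converge to $\mu^*$ superlinearly.

*Proof:* Taking $x=x^*$ in the supremum gives $q(\mu)\ge U(x^*)=q(\mu^*)$. Equality means that $x^*>0$ maximizes surplus at $\mu$, which forces $A^\top\mu=\nabla U(x^*)$ and hence $\mu=\mu^*$. As a supremum of affine functions, $q$ is convex, so it has no other local minimizer.

Applying (3) with $\mu'=\mu^*$ gives $z(\mu)=-\bar H(\mu-\mu^*)$. Therefore

$$\mu+H(\mu)^{-1}z(\mu)-\mu^*=\bigl(I-H(\mu)^{-1}\bar H\bigr)(\mu-\mu^*).$$

The matrix on the right tends to zero as $\mu\to\mu^*$. Choose $\delta<\min_r\mu^*_r$ so that its norm is at most $1/2$ whenever $\|\mu-\mu^*\|<\delta$. The iterates then stay in this ball, the projection has no effect, and the error at least halves at each step. Since $\mu^k\to\mu^*$, the factor by which the error is multiplied tends to zero. ■

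## V. Prices Near Zero

### A. The Dual Function

The proof in [1] rests on the first statement of [1, Lemma 1], that $\nabla q=-z$ is Lipschitz on every bounded set of positive prices. This statement is false in every instance of the model. By part 1) of Lemma 2, $\|z(\mu)\|\to\infty$ as $\min_r\mu_r\to0$, so $z$ is not even bounded on $(0,1]^{2n}$.

Restricting attention to a level set of $q$ does not repair the argument. From the definition of $q$,

$$U(0)+\mu^\top c\ \le\ q(\mu)\ \le\ \sup U+\mu^\top c .$$

If $(\mu^0)^\top c>B$, the level set $\{\mu>0:q(\mu)<q(\mu^0)\}$ therefore contains all sufficiently small positive price vectors. A decrease in $q$ does not by itself keep prices away from zero, whereas a decrease in $\|z\|$ does.

### B. The Step Size

In Theorem 1, as in the proof in [1], the step size is chosen after the initial prices. The following example shows that this order is necessary.

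Consider one class on one link, with bandwidth $w$, buffer $v$, and supplies $c=(2,2)$. Let the loss be $L=e^{-\sqrt w-\sqrt v}$ and the utility be $1-L^2$. Then

$$U(w,v)=1-e^{-2(\sqrt w+\sqrt v)}$$

satisfies (H1)–(H3). For $t>0$, start from

$$\mu^0=\nabla U(1,t^2)=e^{-2-2t}\,(1,\ 1/t).$$

By (2) the demand is $(1,t^2)$, so the excess demand for bandwidth is $-1$. Given any $s>0$, choose $t$ so large that $e^{-2-2t}\le s$. The first update (4) then sets the price of bandwidth to zero, and the user's problem has no solution. Thus no single step size works for all positive initial prices.

## VI. Conclusion

Under the assumptions of [1], with delay constraints not binding, convergence of gradient projection pricing follows from two surplus comparisons and one contraction estimate. For any positive initial prices and a small enough step size, the whole price sequence converges geometrically and the projection is never active. The identity behind the contraction also gives local superlinear convergence of Newton's method. We have not treated binding delay constraints or the dynamics of the three-layer scheme with arbitragers in [1].
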